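# STEEPEST DESCENT FOR GENERALIZED PHI-STRONGLY MONOTONE MAPS CHARACTERIZES HILBERT SPACES AND PLANES AMONG UNIFORMLY CONVEX AND UNIFORMLY SMOOTH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a uniformly convex and uniformly smooth real Banach space with normalized duality map $J$. We study the iteration $u_{n+1}=u_n-\lambda_nJ^{-1}Au_n$, where $\lambda_n\to0$, $\sum\lambda_n=\infty$, and $A:E\to E^*$ is a bounded generalized $\Phi$-strongly monotone map with a zero. Its bounded orbits converge for all such maps and steps if and only if $E$ is a Hilbert space or $\dim E\le2$. The equivalence persists if $A$ is required to be uniformly continuous on bounded sets. In every other space we construct such a map, a step sequence and an orbit that accumulates on a closed curve. In $L_p$ spaces of dimension at least three, $1<p<\infty$, $p\ne2$, the steps can be $1/n$. If $3\le\dim E<\infty$ and the norm is non-Euclidean, $C^\infty$ off the origin and positively curved, the map can be $C^\infty$ with $\Phi(t)=c\min\{t^4,t^2\}$, and the exponent $4$ is optimal.

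*Key words and phrases.* Generalized $\Phi$-strongly monotone map, steepest descent, duality map, periodic orbit, characterization of Hilbert spaces.

## 1. INTRODUCTION

Throughout, $E$ is a uniformly convex and uniformly smooth real Banach space. Its normalized duality map $J:E\to E^*$ is determined by
$$\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2 .$$
It is an odd, positively homogeneous, strictly monotone homeomorphism, and $J^{-1}$ is the gradient of $\frac12\|\cdot\|^2$ on $E^*$.

A map $A:E\to E^*$ is *bounded* if it takes bounded sets to bounded sets. It is *generalized $\Phi$-strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\Phi(\|x-y\|)\qquad(x,y\in E)$$
for some strictly increasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. Such a map has at most one zero. We call a sequence $\{\lambda_n\}\subset(0,1]$ *admissible* if $\lambda_n\to0$ and $\sum\lambda_n=\infty$.

For maps of accretive type, which send a space into itself, the Mann iteration finds the zero whatever the norm.

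**Theorem 1.1** (Chidume [2, p. 123]). *Let $A$ be a bounded, uniformly continuous, generalized $\Phi$-quasi-accretive self-map of a real normed space. From any $u_1$, and for sufficiently small admissible steps, the sequence*
$$u_{n+1}=u_n-\lambda_nAu_n\tag{1.1}$$
*converges strongly to the zero of $A$.*

When $A$ takes values in $E^*$, formula (1.1) has to be modified. Chidume, Romanus and Nnyaba [3] move the iterate to the dual space and use
$$u_{n+1}=J^{-1}(Ju_n-\lambda_nAu_n).\tag{1.2}$$
Under conditions on the steps, they obtain strong convergence for every bounded generalized $\Phi$-strongly monotone map with a zero.

The more direct modification brings $Au_n$ back to $E$:
$$u_{n+1}=u_n-\lambda_nJ^{-1}Au_n.\tag{1.3}$$
This is the method of steepest descent. In a Hilbert space the three schemes coincide. The search in [3] for a monotone counterpart of Theorem 1.1 thus raises the following question.

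- In which spaces $E$ does (1.3) converge for all bounded generalized $\Phi$-strongly monotone maps, or at least for those that are uniformly continuous on bounded sets?

There is a reason to expect the norm to be irrelevant, as it is in Theorem 1.1. If $A$ is differentiable and monotone, then along a solution of $u'=-J^{-1}Au$ we have, in any norm,
$$\frac{d}{dt}\,\frac12\|Au\|^2=-\langle A'(u)u',u'\rangle\le0.\tag{1.4}$$

Steepest descent for nonlinear equations goes back at least to Vainberg [17], and its Hilbert space form for monotone maps to Zarantonello [20]. For gradients of convex functions it is a case of the dual space preconditioning of Maddison, Paulin, Teh and Doucet [11]. The closest work we know on monotone maps without a potential is that of Laude and Patrinos [10]. They note that a preconditioned map such as $J^{-1}A$ need not be monotone, and they prove subsequential convergence of an *implicit* scheme in finite dimensions. Explicit non-Euclidean descent is known to fail for certain nonsmooth convex functions in polyhedral norms (Karimireddy, Rebjock, Stich and Jaggi [9]; Richtárik and Qian [15]). In those examples the operator is discontinuous.

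We answer the question for every uniformly convex and uniformly smooth space. For either class of maps, the bounded orbits of (1.3) with admissible steps always converge exactly when $E$ is a Hilbert space or $\dim E\le2$ (Theorem 3.3). Any departure from the parallelogram law, however small, produces a counterexample once the dimension is at least three. In Section 4 we show that smoothness of $A$ is no remedy: for smooth, positively curved non-Euclidean norms in finite dimension at least three, the counterexample can be $C^\infty$.

The main step is to construct a closed curve $u$ along which $u(t)\mapsto-Ju'(t)$ is strictly monotone. The construction was suggested by motions that preserve the length of a curve while stretching its chords (Sallee [16]; Connelly, Demaine and Rote [4]), although we use no result from those papers. Our extension lemma adapts the Markov chain method of Ball [1] and Mendel and Naor [13]. The planar case rests on the classical antinorm (see Martini and Swanepoel [12]).

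## 2. PRELIMINARIES

**Lemma 2.1** (Kakutani [8]). *A three-dimensional real normed space in which every two-dimensional subspace is the range of a projection of norm one is Euclidean.*

Put $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$. For a positively homogeneous function $\varphi:\mathbb R^2\to\mathbb R$ of class $C^1$ off the origin, set
$$\mathcal A(\varphi)=\int_0^{2\pi}\Big[\varphi(e_\theta)^2-\Big(\frac{d}{d\theta}\varphi(e_\theta)\Big)^2\Big]d\theta .$$

**Lemma 2.2.** *If $\varphi$ is a norm, then $\mathcal A(\varphi)>0$. If $\varphi$ is odd and not linear, then $\mathcal A(\varphi)<0$.*

In the first case $\mathcal A(\varphi)$ is twice the area of the convex body with support function $\varphi$. The second case is Wirtinger's inequality together with its equality case.

**Lemma 2.3.** *There are $q\ge2$ and a bounded map $P:E\to E^*$, uniformly continuous on bounded sets, such that $P0=0$ and $\langle Px-Py,x-y\rangle\ge\|x-y\|^q$ for all $x,y\in E$.*

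Indeed, $E$ has an equivalent uniformly smooth norm whose modulus of convexity has some power type $q$ (Pisier [14]; see [6, Chapter IV]). By Xu's inequality [18], a multiple of the gradient of the $q$-th power of this norm has the stated properties.

**Definition 2.4.** A *gauge* is a strictly increasing, strictly convex function $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$.

We shall use the following observation several times. Let $\alpha,\beta$ be nonnegative functions on a set, with $\alpha$ bounded, and suppose that $m(t):=\inf\{\beta:\alpha\ge t\}>0$ for all $t>0$. Then $\beta\ge\Psi(\alpha)$ for some gauge $\Psi$. A small multiple of $\int_0^t(t-s)\min\{1,m(s)\}\,ds$ will do.

**Lemma 2.5.** *Let $\Psi$ be a gauge, $D>0$, and $\psi=\Psi(\|\cdot\|)$. There is a gauge $\Psi_1$ such that, in the balls of radius $2D$ of both $E$ and $E^*$,*
$$\psi(y)\ge\psi(x)+\langle\xi,y-x\rangle+\Psi_1(\|y-x\|)\qquad(\xi\in\partial\psi(x)).$$

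*Proof.* By convexity,
$$\psi(y)-\psi(x)-\langle\xi,y-x\rangle\ge\psi(x)+\psi(y)-2\psi\Big(\frac{x+y}2\Big).$$
Suppose that the right side tends to $0$ along bounded sequences $x_n,y_n$. Pass to a subsequence along which $\|x_n\|$, $\|y_n\|$ and $\|(x_n+y_n)/2\|$ converge. The three limits are equal because $\Psi$ is a gauge. Since $E$ and $E^*$ are uniformly convex, $x_n-y_n\to0$. The observation above now gives $\Psi_1$. $\square$

The next lemma allows us to build an orbit first and the operator afterwards.

**Lemma 2.6.** *Let $\mathcal K\subset E\times E^*$ be nonempty and compact. Suppose that $\langle\xi-\eta,x-y\rangle>0$ for any two distinct points $(x,\xi),(y,\eta)$ of $\mathcal K$. Then $\mathcal K$ is contained in the graph of a bounded generalized $\Phi$-strongly monotone map $A:E\to E^*$ that is uniformly continuous on bounded sets.*

*Proof.* The set $\mathcal K$ is the graph of a map $a:K\to E^*$. Let $D$ bound $\|x\|$ and $\|ax\|$ on $K$. By compactness there is a gauge $\Psi$ with
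$$\langle ax-ay,x-y\rangle\ge\Psi(\|x-y\|)+\Psi(\|ax-ay\|)\qquad(x,y\in K).\tag{2.1}$$
Take $P,q$ from Lemma 2.3 and $\Psi_1$ from Lemma 2.5.

**Step 1: Choice of the moduli.** Let $x,y\in E$, and let $p,p'\in E$ and $g,g'\in E^*$ have norm at most $D$. Put
$$Q=\Psi_1(\|p-p'\|)+\Psi_1(\|g-g'\|)+\langle P(x-p)-P(y-p'),(x-p)-(y-p')\rangle .$$
Then $Q\ge2\Phi(\|x-y\|)$, where $\Phi(t)=\frac12\min\{\Psi_1(t/2),(t/2)^q\}$. Since $P$ is uniformly continuous on bounded sets, for each integer $j\ge1$ there is also a gauge $\Theta_j$ such that
$$Q\ge2\Theta_j\big(\|g+P(x-p)-g'-P(y-p')\|\big)\qquad\text{whenever }\|x\|,\|y\|\le j .$$

Let $j(x)$ be the least positive integer that is at least $\|x\|$. Let $\mathcal C$ be the set of maps $A:E\to E^*$ that extend $a$ and satisfy
$$\|Ax\|\le D+\sup\{\|Pz\|:\|z\|\le j(x)+D\}\qquad(x\in E).$$
This set is convex, and it is compact for pointwise weak convergence. The functions
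$$\Gamma_{xy}(A)=\langle Ax-Ay,x-y\rangle-\Phi(\|x-y\|)-\Theta_{\max\{j(x),j(y)\}}(\|Ax-Ay\|)$$
are bounded, concave and upper semicontinuous on $\mathcal C$. Any $A\in\mathcal C$ at which they are all nonnegative has the required properties.

By compactness it suffices to consider $x,y$ in a finite set $S$ that meets $K$ and has at least two points. By the minimax theorem [7], it then suffices to prove the following: for any weights $c_{xy}=c_{yx}>0$, indexed by distinct $x,y\in S$, some $A\in\mathcal C$ satisfies $\sum c_{xy}\Gamma_{xy}(A)\ge0$.

**Step 2: Harmonic extension.** Put $c_x=\sum_yc_{xy}$. Let $(Z_n)$ be the reversible Markov chain on $S$ with transition probabilities $c_{xy}/c_x$, and let $\nu=\min\{n\ge1:Z_n\in K\}$. Define
$$(p(x),g(x))=\begin{cases}(x,ax),&x\in S\cap K,\\ \mathbb E_x(Z_\nu,aZ_\nu),&x\in S\setminus K.\end{cases}$$
Choose $A\in\mathcal C$ with $Ax=g(x)+P(x-p(x))$ on $S$.

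Consider the bilinear form
$$\mathcal E(f,h)=\sum c_{xy}\langle f(x)-f(y),h(x)-h(y)\rangle .$$
It vanishes if one argument is harmonic for the chain off $K$ and the other is zero on $K$. Since $p$ and $g$ are harmonic off $K$,
$$\mathcal E(A,I)=\mathcal E(g,p)+\mathcal E\big(P\circ(I-p),I-p\big),\tag{2.2}$$
where $I$ is the identity map.

Reversing paths shows that $c_x\mathbb P_x(Z_\nu=y)$ is symmetric in $x,y\in S\cap K$. Hence
$$\mathcal E(g,p)=2\sum_{x\in S\cap K}c_x\mathbb E_x\langle ax-aZ_\nu,x\rangle=\sum_{x\in S\cap K}c_x\mathbb E_x\langle ax-aZ_\nu,x-Z_\nu\rangle .\tag{2.3}$$

For $x\in S\cap K$, the process $p(Z_{n\wedge\nu})-x$, $n\ge1$, is a martingale under $\mathbb P_x$. Apply Lemma 2.5 to each increment, using $0\in\partial\psi(0)$ for the initial step. This gives
$$\mathbb E_x\Psi(\|Z_\nu-x\|)\ge\mathbb E_x\sum_{0\le n<\nu}\Psi_1(\|p(Z_{n+1})-p(Z_n)\|),$$
and the same inequality holds for $aZ_\nu-ax$ and $g$. Reversing paths once more,
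$$\sum_{x\in S\cap K}c_x\,\mathbb E_x\#\{0\le n<\nu:Z_n=y\}=c_y\qquad(y\in S).$$
Combining these facts with (2.1) and (2.3), we obtain
$$\mathcal E(g,p)\ge\sum c_{xy}\big[\Psi_1(\|p(x)-p(y)\|)+\Psi_1(\|g(x)-g(y)\|)\big].$$
By (2.2) and the two lower bounds for $Q$, it follows that $\sum c_{xy}\Gamma_{xy}(A)\ge0$. $\square$

## 3. MAIN RESULTS

Suppose that $\dim E\ge3$ and that $E$ is not a Hilbert space in its given norm. The parallelogram law then fails in some three-dimensional subspace $X$, which we fix. Let $G:X^*\to X$ be the inverse of the duality map of $X$, and let
$$\omega(t)=\sup\{\|G\xi-G\eta\|:\ \|\xi\|,\|\eta\|\le2,\ \|\xi-\eta\|\le t\}.$$
The function $\omega$ is nondecreasing, subadditive and positive for $t>0$, and $\omega(t)\to0$ as $t\to0$.

Theorem 3.1 concerns steps $\{\lambda_n\}\subset(0,1]$ such that
$$\text{(i)}\ \sum_{n=1}^\infty\lambda_n=\infty;\qquad\text{(ii)}\ \sup_n\,\omega(\lambda_n)(\lambda_1+\dots+\lambda_n)^2<\infty .$$
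These steps are admissible, and they always exist. For instance, for $j=1,2,\dots$ take $N_j$ consecutive steps equal to $1/N_j$, where $\omega(1/N_j)\le j^{-2}$.

**Theorem 3.1.** *Let $E$ be a uniformly convex and uniformly smooth real Banach space of dimension at least three that is not a Hilbert space. Let $\{\lambda_n\}$ satisfy (i) and (ii). Then there are a point $u_1\in E$ and a bounded generalized $\Phi$-strongly monotone map $A:E\to E^*$, uniformly continuous on bounded sets and with $A0=0$, for which the following holds.*

*The sequence (1.3) is bounded and lies in $X$. Its cluster points form a simple closed curve, which is a periodic orbit of $u'=-J^{-1}Au$. In particular, the sequence does not converge weakly.*

*Proof.* We divide the argument into five steps.

**Step 1: Coordinates.** There is a two-dimensional subspace $\Pi\subset X^*$ such that $G(\Pi)$ spans $X$. Otherwise, for each $\Pi$ some nonzero $\xi\in X^*$ would annihilate $G(\Pi)$. Then
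$$\|w+t\xi\|\,\|w\|\ge\langle w+t\xi,Gw\rangle=\|w\|^2\qquad(w\in\Pi,\ t\in\mathbb R).$$
Thus $\xi\notin\Pi$, and the projection onto $\Pi$ along $\xi$ has norm one. By Lemma 2.1, $X^*$ and hence $X$ would be Euclidean.

Choose dual bases that identify $X$ and $X^*$ with $\mathbb R^2\times\mathbb R$ and $\Pi$ with $\mathbb R^2\times\{0\}$. The norm of $X^*$ is $C^1$ off the origin. By the implicit function theorem, its unit sphere is parametrized near $\Pi$ by
$$(\theta,z)\mapsto(R(\theta,z)e_\theta,z),\qquad|z|<z_0,$$
where $R$ is positive and $C^1$, and $R(\theta+\pi,-z)=R(\theta,z)$. At such a point, $G$ is a positive multiple of the outer normal
$$\mathbf n=\Big(e_\theta-\frac{R_\theta}{R}e_\theta^\perp,\,-R_z\Big).$$

**Step 2: A closed orbit.** For small $\varepsilon>0$ we look for a constant $k$ and functions $a(\theta),f(\theta)$, and we set
$$u=(b\,e_\theta+a\,e_\theta^\perp,\ f),\qquad w=(R\,e_\theta,\ -\varepsilon f),\qquad b=\frac{k+\varepsilon f^2}{R}.$$
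Here $R$ and its partial derivatives are evaluated at $(\theta,-\varepsilon f)$. These definitions ensure that
$$\|w\|=1,\qquad\langle w,u\rangle=k.\tag{3.1}$$
With a dot denoting $d/d\theta$, consider the system
$$\dot a=-b+\tau\frac{R_\theta}{R},\qquad\dot f=\tau R_z,\qquad\text{where}\quad\tau=\frac{aR+bR_\theta}{R+\varepsilon R_z(2f+bR_z)}.\tag{3.2}$$
For any solution, differentiation of $Rb=k+\varepsilon f^2$ gives
$$R\dot b=\varepsilon\tau R_z(2f+bR_z)-bR_\theta=R(a-\tau).$$
Consequently,
$$\dot u=\big((\dot b-a)e_\theta+(\dot a+b)e_\theta^\perp,\ \dot f\big)=-\tau\mathbf n.\tag{3.3}$$

We solve (3.2) on $[0,\pi]$, with $k$ as an unknown, under the conditions
$$a(0)=a(\pi)=R(0,0),\qquad f(0)+f(\pi)=0.\tag{3.4}$$
For $\varepsilon=0$ the system is linear in $(a,f,k)$. Put $H(\theta)=1/R(\theta,0)=\|(e_\theta,0)\|_{X^*}$. After adding a continuous forcing term $g=(g_1,g_2)$, this linear system reads
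$$\frac{d}{d\theta}(Ha)=-k(H^2-\dot H^2)+Hg_1,\qquad\dot f=(a-k\dot H)R_z(\theta,0)+g_2 .$$
The function $H$ is $\pi$-periodic, so $\int_0^\pi(H^2-\dot H^2)\,d\theta>0$ by Lemma 2.2. Hence (3.4) determines first $k$, then $a$, then $f$. The resulting map $g\mapsto(a,f,k)$ is continuous and affine from $C([0,\pi];\mathbb R^2)$ into $C^1([0,\pi];\mathbb R^2)\times\mathbb R$.

Let $\mathcal F_\varepsilon(g)$ be the right side of (3.2) minus its value for $\varepsilon=0$, both evaluated at this $(a,f,k)$. For small $\varepsilon$, the map $\mathcal F_\varepsilon$ is defined and continuous on the closed unit ball of $C([0,\pi];\mathbb R^2)$. It is compact by the Arzelà–Ascoli theorem, and it tends to $0$ uniformly on that ball as $\varepsilon\to0$. Schauder's theorem gives fixed points $g_\varepsilon\to0$, and hence solutions of (3.2) and (3.4).

Extend these solutions by $a(\theta+\pi)=a(\theta)$ and $f(\theta+\pi)=-f(\theta)$. The symmetry of $R$ shows that (3.2) then holds on $\mathbb R$. Thus $u$ and $w$ are $C^1$ curves with
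$$u(\theta+\pi)=-u(\theta),\qquad w(\theta+\pi)=-w(\theta).$$

As $\varepsilon\to0$, the curve $u$ converges in $C^1$ to the curve $u^0$ corresponding to $\varepsilon=0$ and $g=0$. For that curve, $k=b=0$ and $a=\tau=1/H$. Its projection $\gamma^0=e_\theta^\perp/H(\theta)$ to $\mathbb R^2$ is the unit circle of a norm. Moreover, $u^0$ spans $X$, by (3.3) and the choice of $\Pi$.

Write $u=(\gamma,f)$. For small $\varepsilon$ it follows that $\tau>0$, that $u$ spans $X$, and that $\gamma$ winds once around the origin with $\det(\gamma,\dot\gamma)>0$. We may therefore define positively homogeneous maps $r,\varphi:\mathbb R^2\to\mathbb R$ and $v:\mathbb R^2\to\mathbb R^2$ by
$$r(\gamma(\theta))=1,\qquad\varphi(\gamma(\theta))=f(\theta),\qquad v(\gamma(\theta))=R\,e_\theta .$$
They are Lipschitz, and $C^1$ off the origin. The function $\varphi$ is odd, and it is not linear because $u$ spans $X$. As $\varepsilon\to0$, the function $r$ converges to a norm in $C^1$ on the Euclidean unit circle. By Lemma 2.2, we can fix $\varepsilon>0$ so small that, in addition,
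$$\mathcal A(r)>0,\qquad\mathcal A(\varphi)<0.\tag{3.5}$$

**Step 3: The orbit is strictly monotone.** We claim that, off the origin,
$$\langle Dv\,d,d\rangle=\varepsilon(\nabla\varphi\cdot d)^2+k(\nabla r\cdot d)^2\qquad(d\in\mathbb R^2).\tag{3.6}$$
By homogeneity it suffices to check this at $\gamma(\theta)$. Write $d=\xi\gamma+\zeta\dot\gamma$. Then $\nabla r\cdot d=\xi$, and
$$(d,\nabla\varphi\cdot d)=\xi u+\zeta\dot u,\qquad(Dv\,d,-\varepsilon\nabla\varphi\cdot d)=\xi w+\zeta\dot w .$$
By (3.1), $\langle\dot w,u\rangle+\langle w,\dot u\rangle=0$. Also $\langle\dot w,\dot u\rangle=0$, since $\dot w$ is tangent to the unit sphere and $\dot u=-\tau\mathbf n$. The pairing of the two displayed vectors is therefore $k\xi^2$, which proves (3.6).

Next, homogeneity of $v$ gives
$$\frac{d}{d\theta}\langle v(e_\theta),e_\theta^\perp\rangle=\langle Dv(e_\theta)e_\theta^\perp,e_\theta^\perp\rangle-\langle Dv(e_\theta)e_\theta,e_\theta\rangle .$$
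Integrating over $[0,2\pi]$ and using (3.6), we get $\varepsilon\mathcal A(\varphi)+k\mathcal A(r)=0$. By (3.5),
$$k>0 .$$

Now let $\theta_1\ne\theta_2$ modulo $2\pi$, and put $d=\gamma(\theta_2)-\gamma(\theta_1)$. Integrate (3.6) along the segment $\gamma(\theta_1)+\sigma d$, $0\le\sigma\le1$. This yields
$$\begin{aligned}&\langle w(\theta_2)-w(\theta_1),u(\theta_2)-u(\theta_1)\rangle\\&\qquad=\varepsilon\Big[\int_0^1(\nabla\varphi\cdot d)^2d\sigma-\Big(\int_0^1\nabla\varphi\cdot d\,d\sigma\Big)^2\Big]+k\int_0^1(\nabla r\cdot d)^2d\sigma .\end{aligned}\tag{3.7}$$
Both terms are nonnegative. If both vanished, then $r=1$ on the segment and $\varphi$ would be affine there, so $u$ would contain a straight arc. On that arc $Gw=-\dot u/\|\dot u\|$, and hence $w$, would be constant. This is impossible, since the first component of $w$ is $R\,e_\theta$.

Reparametrize by arc length in $X$, and call the period $\ell$. We have obtained $\ell$-periodic $C^1$ curves $u,w$ such that
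$$u'=-Gw,\qquad\|w\|=1,\qquad\langle w,u\rangle=k>0,\qquad\langle w',u\rangle=1,\qquad\int_0^\ell u\,dt=0,\tag{3.8}$$
$$F(s,t):=\langle w(t)-w(s),u(t)-u(s)\rangle>0\qquad(t-s\notin\ell\mathbb Z).\tag{3.9}$$
The fourth identity in (3.8) follows by differentiating the third, and the last follows from central symmetry.

**Step 4: A discrete orbit that spirals onto the curve.** Let $t_1\ge1$ be large. The constants $C$ and the $O$-terms below do not depend on $t_1$. For $\vartheta\in(0,1]$, put $t_{n+1}=t_n+\vartheta\lambda_n$. Then
$$\omega(\vartheta\lambda_n)t_{n+1}^2\le2t_1^2\omega(\vartheta)+2\vartheta^2\omega(\lambda_n)(\lambda_1+\dots+\lambda_n)^2 .$$
By (ii), we can choose $\vartheta$, depending on $t_1$, so that the left side is at most $1$ for all $n$.

For $t\ge t_1$, define
$$\rho(t)=1+t^{-1/4},\qquad\beta(t)=-\rho'(t)=\tfrac14t^{-5/4},\qquad W(t)=\rho(t)w(t).$$
For $t_n\le t<t_{n+1}$, let $\mathbf e(t)=GW(t)-GW(t_n)$. Since $W$ is Lipschitz and $\omega$ is subadditive, $\|\mathbf e(t)\|\le Ct^{-2}$. Set
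$$Y(t)=-\int_t^\infty(\beta u+\mathbf e)\,d\sigma,\qquad U(t)=\rho(t)u(t)+Y(t).$$
Then $\|Y(t)\|\le Ct^{-1/4}$, and $U'=-GW(t_n)$ on $(t_n,t_{n+1})$. Hence $u_n=U(t_n)$ and $w_n=W(t_n)$ satisfy
$$u_{n+1}=u_n-\vartheta\lambda_nGw_n.\tag{3.10}$$

We claim that, if $t_1$ is large enough,
$$\langle W(t)-W(s),U(t)-U(s)\rangle\ge\frac k2\big(\rho(s)-\rho(t)\big)^2\qquad(t_1\le s<t).\tag{3.11}$$
Put $\delta=\rho(s)-\rho(t)=\int_s^t\beta$. Choose $h$ with $|h|\le\ell/2$ and $t-s-h\in\ell\mathbb Z$. Since $\langle w,u\rangle=k$,
$$\langle W(t)-W(s),\rho(t)u(t)-\rho(s)u(s)\rangle=\rho(s)\rho(t)F(s,s+h)+k\delta^2 .$$

The primitives of $u$ are periodic, and $|\beta'|+\|\mathbf e\|\le Cs^{-3/4}\beta$ on $[s,t]$. Integration by parts therefore gives
$$Y(t)-Y(s)=\beta(s)\int_s^{s+h}u\,d\sigma+O(s^{-3/4}\delta).$$
We also have $W(t)-W(s)=\rho(t)\big(w(s+h)-w(s)\big)-\delta w(s)$. Put
$$F_1(s,h)=\Big\langle w(s+h)-w(s),\int_s^{s+h}u\,d\sigma\Big\rangle .$$
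The left side of (3.11) is then at least
$$\rho(t)\big[F(s,s+h)+\beta(s)F_1(s,h)\big]+k\delta^2-Cs^{-3/4}\delta(|h|+\delta).\tag{3.12}$$

Since $\langle w',u\rangle=1$, there is $h_0\in(0,\ell/2)$ such that $F_1(s,h)\ge h^2/2$ for all $s$ and all $|h|\le h_0$. For $h_0\le|h|\le\ell/2$, the function $F(s,s+h)$ has a positive lower bound by (3.9), and $F_1$ is bounded. So, for large $t_1$, the bracket in (3.12) is at least $\beta(s)h^2/2$ in both cases. Finally,
$$Cs^{-3/4}\delta|h|\le\tfrac12\beta(s)h^2+2C^2s^{-1/4}\delta^2 .$$
Thus (3.12) is at least $(k-2C^2s^{-1/4}-Cs^{-3/4})\delta^2$, and (3.11) follows.

We also take $t_1$ so large that $\langle w_n,u_n\rangle\ge k-2\|Y(t_n)\|>0$ for all $n$.

**Step 5: The operator.** Since $t_n\to\infty$ and $t_{n+1}-t_n\to0$, the cluster points of $(u_n,w_n)$ are exactly the points $(u(t),w(t))$. Hence
$$\mathcal K_0=\{(u_n,w_n):n\ge1\}\cup\{(u(t),w(t)):t\in\mathbb R\}\cup\{(0,0)\}$$
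is compact.

Any two distinct points $(x,\xi),(y,\eta)$ of $\mathcal K_0$ satisfy $\langle\xi-\eta,x-y\rangle>0$. For two terms of the sequence this is (3.11), and for two points of the curve it is (3.9). Passing to a cluster point in (3.11) gives
$$\langle w(t)-w_n,u(t)-u_n\rangle\ge\frac k2(\rho(t_n)-1)^2>0 .$$
Pairs involving $(0,0)$ are covered by (3.8) and the last line of Step 4.

For $\xi\in X^*$, the functional $JG\xi\in E^*$ extends $\xi$ and depends continuously on it. Lemma 2.6 therefore applies to $\{(x,JG\xi):(x,\xi)\in\mathcal K_0\}$. Let $A$ be $\vartheta$ times the map it provides. Then $A0=0$ and $J^{-1}Au_n=\vartheta Gw_n$, so (3.10) is exactly (1.3). By (3.8), $t\mapsto u(\vartheta t)$ is a periodic solution of $u'=-J^{-1}Au$. $\square$

In the remaining spaces the iteration converges, and no continuity of $A$ is needed. The Hilbert space case is classical; one argument covers both cases.

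**Theorem 3.2.** *Let $E$ be a real Hilbert space, or a uniformly convex and uniformly smooth real space of dimension two. Let $A:E\to E^*$ be bounded and generalized $\Phi$-strongly monotone, with $Au^*=0$. For every bounded set $B\subset E$ there is $d_0>0$ such that (1.3) converges strongly to $u^*$ whenever $u_1\in B$ and the steps are admissible with $\lambda_n\le d_0$.*

*Proof.* **Step 1: A Lyapunov function.** We find a function $L$, equal to half the square of an equivalent norm, whose gradient is uniformly continuous on bounded sets and satisfies
$$\inf\big\{\langle\nabla L(x),J^{-1}\xi\rangle:\ \|x\|,\|\xi\|\le M,\ \langle\xi,x\rangle\ge\eta\big\}>0\qquad(M,\eta>0).\tag{3.13}$$
In a Hilbert space, take $L=\frac12\|\cdot\|^2$.

In dimension two, identify $E$ and $E^*$ with $\mathbb R^2$ by dual bases. Put $Sx=(-x_2,x_1)$ and $L(x)=\frac12\|Sx\|_{E^*}^2$. Then
$$\langle\nabla L(x),J^{-1}\xi\rangle=\det(J^{-1}\xi,J^{-1}Sx).$$
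For $0\le t\le1$, the map $(1-t)J^{-1}+tI$ is odd, positively homogeneous and strictly monotone. It is therefore injective, and it takes linearly independent pairs to linearly independent pairs. By continuity in $t$, the determinant above is positive whenever $\det(\xi,Sx)=\langle\xi,x\rangle$ is positive. Compactness gives (3.13).

**Step 2: Convergence.** Put $L_n=L(u_n-u^*)$ and $\eta_0=1+\sup_{u\in B}L(u-u^*)$. The map $A$ is bounded on $\{u:L(u-u^*)\le\eta_0\}$. Uniformly for $u_n$ in this set,
$$L_{n+1}=L_n-\lambda_n\langle\nabla L(u_n-u^*),J^{-1}Au_n\rangle+o(\lambda_n).$$
Moreover, $\langle Au_n,u_n-u^*\rangle\ge\Phi(\|u_n-u^*\|)$. By (3.13), for each $\eta\in(0,\eta_0]$ there are $c(\eta),d(\eta)>0$ such that, whenever $\lambda_n\le d(\eta)$,
$$\eta/2\le L_n\le\eta_0\ \Longrightarrow\ L_{n+1}\le L_n-c(\eta)\lambda_n,\qquad L_n\le\eta/2\ \Longrightarrow\ L_{n+1}\le\eta .$$
With $d_0=d(\eta_0)$, induction gives $L_n\le\eta_0$ for all $n$.

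Fix $\eta\in(0,\eta_0]$. From some index on, $\lambda_n\le d(\eta)$. Since $\sum\lambda_n=\infty$, we have $L_n<\eta/2$ at some later index, and $L_n\le\eta$ from then on. Hence $L_n\to0$. $\square$

We can now answer the question posed in the introduction.

**Theorem 3.3.** *Let $E$ be a uniformly convex and uniformly smooth real Banach space. The following are equivalent.*

(a) *$E$ is a Hilbert space in its given norm, or $\dim E\le2$.*

(b) *For every bounded generalized $\Phi$-strongly monotone map $A:E\to E^*$ with a zero, every bounded sequence (1.3) with admissible steps converges strongly to that zero.*

(c) *For every such map that is also uniformly continuous on bounded sets, every bounded sequence (1.3) with admissible steps converges weakly.*

*Proof.* Spaces of dimension at most one are Hilbert spaces. Thus (a) implies (b), by Theorem 3.2 applied to a tail of the sequence. Clearly (b) implies (c). If (a) fails, Theorem 3.1 shows that (c) fails. $\square$

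**Example.** Suppose that the modulus of convexity of $E$ has power type. The same is then true of $X$, so $G$ is Hölder continuous on bounded sets [19]. Since $1+\frac12+\dots+\frac1n$ grows only logarithmically, $\lambda_n=1/n$ satisfies (i) and (ii). This gives the following corollary, which applies already to $\ell_p^3$.

**Corollary 3.4.** *Let $E=L_p(\mu)$, where $1<p<\infty$, $p\ne2$ and $\dim E\ge3$. There are $u_1\in E$ and a bounded generalized $\Phi$-strongly monotone map $A:E\to E^*$, uniformly continuous on bounded sets and with $A0=0$, such that*
$$u_{n+1}=u_n-\frac1nJ^{-1}Au_n$$
*is bounded and does not converge weakly.*

## 4. APPLICATION TO SMOOTH EQUATIONS IN FINITE DIMENSIONS

In this section $E$ is finite-dimensional. We call its norm *positively curved* if $\frac12\|\cdot\|^2$ is $C^\infty$ off the origin and has a positive definite Hessian there. This property passes to subspaces and to the dual. It makes $J$ and $J^{-1}$ Lipschitz, and smooth off the origin.

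We identify $E$ and $E^*$ with $\mathbb R^m$ and write $|\cdot|$ for Euclidean length. Two elementary facts will be used. First, if $C^1$ curves $u,w$ satisfy $\langle w',u'\rangle=0$, then
$$\langle w(t)-w(s),u(t)-u(s)\rangle=-\frac12\int_s^t\!\!\int_s^t\langle w'(\sigma)-w'(\tau),u'(\sigma)-u'(\tau)\rangle\,d\sigma\,d\tau.\tag{4.1}$$
Second, if $x_0,\dots,x_j$ divide a segment into $j$ equal parts, then for any map $A$,
$$\langle Ax_j-Ax_0,x_j-x_0\rangle=j\sum_{i=1}^j\langle Ax_i-Ax_{i-1},x_i-x_{i-1}\rangle.\tag{4.2}$$

**Lemma 4.1** (Debrunner and Flor [5]). *A monotone map from a subset of $\mathbb R^m$ into a compact convex set $C\subset\mathbb R^m$ extends to a monotone map from $\mathbb R^m$ into $C$.*

**Lemma 4.2.** *Let $u,w:\mathbb R/\ell\mathbb Z\to\mathbb R^m$ be smooth, with $|u'|=1$, $\langle w',u'\rangle=0$ and $\langle w'',u''\rangle<0$. Suppose that (3.9) holds. Then there are $c>0$ and a Lipschitz $C^\infty$ map $A:\mathbb R^m\to\mathbb R^m$ such that $Au(s)=w(s)$ for all $s$ and*
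$$\langle Ax-Ax',x-x'\rangle\ge c\min\{|x-x'|^4,|x-x'|^2\}\qquad(x,x'\in\mathbb R^m).$$

*Proof.* **Step 1: Extension to a tube.** Put $T=u'$ and $N=u''$, so that $N\ne0$ and $N\perp T$. Define matrices $M(s)$ through their transposes:
$$M^{\mathsf T}T=-w',\qquad M^{\mathsf T}N=-w'',\qquad M^{\mathsf T}z=\langle w',z\rangle T+K_0z\quad(z\perp T,N).$$
The identities $\langle w',T\rangle=0$ and $\langle w'',T\rangle=-\langle w',N\rangle$ show that $MT=w'$. Hence $(M+M^{\mathsf T})T=0$. Differentiating $M^{\mathsf T}T=-w'$ gives $(M')^{\mathsf T}T=0$. Since $\langle MN,N\rangle>0$, we can choose $K_0$ so large that $M+M^{\mathsf T}$ is positive definite on $T^\perp$ for all $s$.

The curve $u$ is embedded, by (3.9). Write nearby points as $x=u(s)+y$ with $y\perp T(s)$, and let $\mathcal N_\delta$ be the tube $|y|\le\delta$. Set
$$A_0x=w(s)+M(s)y .$$
Then $DA_0(u(s))=M(s)$. By Taylor's formula and the symmetry of second derivatives,
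$$\langle DA_0(x)T,T\rangle=\langle M'y,T\rangle+O(|y|^2)=O(|y|^2).$$
So there are $c_1,C_1>0$ such that, in a thin tube and for $d=\xi T+z$ with $z\perp T$,
$$\langle DA_0(x)d,d\rangle\ge c_1|z|^2-C_1|y|^2\xi^2 .$$

Put $A_1x=A_0x-K_1|y|^2N(s)$. The derivative of $s$ in the direction $d$ is $\xi/(1-\langle y,N\rangle)$, and $\langle N',T\rangle=-|N|^2$. The added term therefore contributes
$$K_1|N|^2|y|^2\xi^2+O\big(K_1|y|(|z|^2+|y|^2\xi^2)\big)$$
to the quadratic form. Choose $K_1$ large and then $\delta_0$ small. We obtain
$$\langle DA_1(x)d,d\rangle\ge c_2(|z|^2+|y|^2\xi^2)\quad\text{on }\mathcal N_{\delta_0},\qquad c_2>0.\tag{4.3}$$

For small $\delta<\delta_0/6$, the map $A_1$ is monotone on $\mathcal N_{3\delta}$. Indeed, two of its points at distance at most $\delta_0/2$ are joined by a segment in $\mathcal N_{\delta_0}$, where (4.3) applies. The remaining pairs are covered by (3.9) and compactness.

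**Step 2: Extension to the whole space.** By Lemma 4.1, the restriction of $A_1$ to $\mathcal N_{3\delta}$ has a monotone extension $A_2$ with bounded range. Let $A_3$ be the convolution of $A_2$ with a Gaussian. It is smooth and Lipschitz.

For $d\ne0$, the distribution $\langle DA_2\,d,d\rangle$ is a nonnegative measure, and it is nonzero by (4.3). Hence $\langle DA_3(x)d,d\rangle>0$ everywhere. As the variance of the Gaussian tends to $0$, $A_3\to A_1$ in $C^1(\mathcal N_{2\delta})$.

Let $\chi$ be a smooth cutoff, equal to $1$ on $\mathcal N_\delta$ and supported in $\mathcal N_{2\delta}$. Let $\psi$ be a smooth convex function that vanishes on a ball containing the tube and equals $|x|^2$ minus a constant for large $|x|$. Put
$$A=\chi A_1+(1-\chi)A_3+\nabla\psi .$$
This map is smooth and Lipschitz, and it equals $A_1$ on $\mathcal N_\delta$. For small variance, (4.3) and the $C^1$ convergence make its quadratic form positive definite on $\mathcal N_{2\delta}\setminus\mathcal N_\delta$. It follows that, for some $c_3>0$,
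$$\langle DA(x)d,d\rangle\ge c_3|d|^2\qquad(x\notin\mathcal N_{\delta/2}).$$

**Step 3: The modulus.** Consider a segment $x+\tau d$, $0\le\tau\le h$, with $|d|=1$ and $h\le h_1$, where $h_1$ is small and fixed. Here $c$ denotes positive constants independent of the segment. We must bound
$$\langle A(x+hd)-Ax,hd\rangle=h\int_0^h\langle DA(x+\tau d)d,d\rangle\,d\tau$$
from below. If the segment misses $\mathcal N_{\delta/2}$, this is at least $c_3h^2$.

Otherwise the segment lies in $\mathcal N_\delta$. Let $s(\tau)$ be its tube coordinate, and let $z(\tau)$ be the component of $d$ normal to $T(s(\tau))$. If $|z(\tau)|\ge1/2$ somewhere, then $|z|\ge1/4$ throughout, and (4.3) gives the bound $ch^2$. If not, $|s'(\tau)|$ is bounded below. Since $T'=N\ne0$,
$$|z(\tau)|+|z(\sigma)|\ge c\,|T(s(\tau))-T(s(\sigma))|\ge c\,|\tau-\sigma| .$$
Thus $\int_0^h|z|^2\,d\tau\ge ch^3$, and (4.3) gives the bound $ch^4$.

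Segments of length $h>h_1$ are handled by (4.2) with $j=\lceil h/h_1\rceil$. $\square$

**Theorem 4.3.** *Let $E$ be a finite-dimensional real space with a positively curved norm.*

(a) *Suppose that $\dim E\ge3$ and that the norm is not Euclidean. Then there is a Lipschitz $C^\infty$ map $A:E\to E^*$, generalized $\Phi$-strongly monotone with $\Phi(t)=c\min\{t^4,t^2\}$ for some $c>0$, such that some sequence (1.3) with $\lambda_n=1/n$ is bounded and its cluster points form a simple closed curve.*

(b) *Let $A:E\to E^*$ be a $C^2$ generalized $\Phi$-strongly monotone map with zero $u^*$, and suppose that $\limsup_{t\downarrow0}\Phi(t)/t^4=\infty$. Then every bounded sequence (1.3) with admissible steps converges to $u^*$.*

*Proof.* (a) In Steps 1–3 of Theorem 3.1, the function $R$ is now smooth. By (3.2), the curves $u,w$ are smooth, and $\gamma\to\gamma^0$ in $C^2$ as $\varepsilon\to0$. Since $\gamma^0$ has positive curvature, so does $\gamma$ for small $\varepsilon$.

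On a chord of $\gamma$ of small length $h$, the function $r$ equals $1$ at the ends and is at most $1-ch^2$ at the midpoint. By (3.7), $F(s,s+h)\ge c'h^4$ for small $h$.

Replace $w$ by its extension $JGw\in E^*$, and parametrize by Euclidean arc length. The identity $\langle w',u'\rangle=0$ persists, and (4.1) gives
$$F(s,s+h)=-\frac{h^4}{12}\langle w''(s),u''(s)\rangle+o(h^4).$$
Hence $\langle w'',u''\rangle<0$, and Lemma 4.2 provides a map $A$. Multiply it by a positive constant so that $B=J^{-1}A$ has Lipschitz constant at most $1/2$. The closed curve is the orbit of a periodic solution $p$ of $p'=-Bp$.

Put $p_n=p\big(\sum_{i<n}1/i\big)$ and $T_n=I-B/n$. Then $\|p_{n+1}-T_np_n\|\le Cn^{-2}$. Each $T_n$ is bijective, and its inverse has Lipschitz constant at most $(1-\frac1{2n})^{-1}$. For $j\ge n$, let
$$u_n^{(j)}=T_n^{-1}\cdots T_{j-1}^{-1}p_j ,$$
so that $u_n^{(n)}=p_n$. Then
$$\|u_n^{(j+1)}-u_n^{(j)}\|\le C(j/n)^{1/2}j^{-2}.$$
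The limits $u_n=\lim_ju_n^{(j)}$ therefore exist. They satisfy $u_{n+1}=T_nu_n$ and $\|u_n-p_n\|\le C/n$, which proves (a).

(b) Put $V(x)=\frac12\|Ax\|^2$. By (4.2), $V(x)\to\infty$ as $\|x\|\to\infty$. By (1.4), the locally Lipschitz field $-J^{-1}A$ generates a semiflow $S_t$, $t\ge0$, along which $V$ does not increase.

We claim that $V(S_1x)<V(x)$ for $x\ne u^*$. Otherwise $u(t)=S_tx$ and $w=Au$ satisfy $\langle w',u'\rangle=0$ on $[0,1]$. Both $u'$ and $w'$ are Lipschitz, so (4.1) gives
$$\Phi(\|u(h)-u(0)\|)=O(h^4).$$
Since $u'(0)\ne0$, this contradicts the assumption on $\Phi$.

Let $\bar u$ be the polygon that passes through $u_n$ at time $\sum_{i<n}\lambda_i$. It stays in a closed ball, and Gronwall's inequality gives $\|\bar u(t+1)-S_1\bar u(t)\|\to0$ as $t\to\infty$.

Fix $\eta>0$. By compactness there is $c>0$ such that $V(S_1x)\le\max\{V(x)-2c,\eta\}$ on that ball. Hence, for all large $t$,
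$$V(\bar u(t+1))\le\max\{V(\bar u(t))-c,\,2\eta\}.$$
It follows that $\limsup_{t\to\infty}V(\bar u(t))\le2\eta$. Thus $Au_n\to0$, and so $u_n\to u^*$. $\square$

**Remark 1.** Theorem 3.3 shows that the passage to the dual space in the algorithm (1.2) of [3] is essential. Among uniformly convex and uniformly smooth spaces, (1.3) can replace it for the whole class of maps only in Hilbert spaces and planes. Uniform continuity, which is enough for accretive maps in every norm, does not change this when imposed on bounded sets.

**Remark 2.** The maps in Theorem 3.1 and Theorem 4.3(a) are not gradients, since $\oint\langle Au,du\rangle<0$ along the periodic orbit. The residual $\|Au\|$ is a positive constant on that orbit, in agreement with (1.4).

**Remark 3.** In Theorem 3.1 the map depends on the steps, which must satisfy (ii), and we exhibit one nonconvergent orbit. We do not know whether every admissible step sequence admits such an example, or whether nonconvergence can occur for an open set of starting points.
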